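\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb, fullpage, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}

\begin{document}

\title{The optimal boundary exponent in the error analysis of physics-informed neural networks for the $p$-Laplace equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINNs) for the $p$-Laplace equation have recently been analyzed with a loss that measures the interior residual in $W^{-1,p'}$ and the boundary residual in $W^{1-\frac1p,p}$. In the resulting \textit{a posteriori} bound for the $W^{1,p}$ error, the boundary residual has the exponent $\min\{p-1,\frac1{p-1}\}$. We study how far this exponent can be raised on bounded Lipschitz domains in dimension $d\ge2$. An energy argument gives $\min\{\frac p2,\frac2p\}$. Our main result is that for $1<p<2$ the exponent $\frac p2$ cannot be improved, even by a logarithm, on any such domain and for any source term. Every better bound fails for a dense $G_\delta$ set of boundary data, along $\tanh$ networks with arbitrarily small interior residuals. In particular, $\frac p2$ is the exact H\"older exponent of the $p$-harmonic extension on balls of the trace space. For $p>2$, the exponent $\frac2p$ is optimal for a H\"older continuous source on an annulus, but can be strictly increased if the source vanishes and $p>d$. For every $p>2$, every domain and every source, an exponent valid for all boundary data is at most a number less than one that depends only on $p$.
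\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{RPK} approximate the solution of a boundary value problem by minimizing the residuals of the equation and of the boundary condition. An attraction of this approach is that the residuals can also certify the result. For linear problems such certificates are well understood \cite{ZMM}. In the Poisson problem, for instance, the $H^1$ error is comparable to the sum of the $H^{-1}$ norm of the interior residual and the $H^{1/2}$ norm of the boundary residual.

For nonlinear problems the theory is more recent. Losses comparable to the error are studied in \cite{CDG}. For the $p$-Laplace equation, dual-norm residual minimization with finite elements is analyzed in \cite{MPRR}, a dual variational network method in \cite{HLWXZ}, and conditional convergence of PINNs in \cite{ACPRS}. Our starting point is the work of Choi, Ko, and Kwon \cite{CKK} on the problem
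\begin{equation}\label{plap}
-\Delta_pu:=-\diver(|\nabla u|^{p-2}\nabla u)=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega .
\end{equation}
Let $u^*$ be the solution, and let $R(v)$ and $B(v)$ be the interior and boundary residuals of a network $v$ near $u^*$. They prove in \cite[Proposition 4.4]{CKK} that
\begin{equation}\label{post}
\|v-u^*\|_{W^{1,p}(\Omega)}\le C\Big(\|R(v)\|_{W^{-1,p'}(\Omega)}^{\min\{1,\frac1{p-1}\}}+\|B(v)\|_{W^{1-\frac1p,p}(\partial\Omega)}^{\beta}\Big)
\end{equation}
with $\beta=\min\{p-1,\frac1{p-1}\}$.

The exponent of the interior residual is easily seen to be optimal (Remark~\ref{rem:int}). The boundary exponent is a different matter. The trace norm is exactly the cost of extending a function from the boundary, and for $f=0$ the solution operator is bounded and homogeneous of degree one. Scaling therefore suggests $\beta=1$. The quasi-norm technique suggests instead $\beta=\min\{\frac p2,\frac2p\}$, an exponent familiar from finite element estimates \cite{BL,Chow} and from metric projections onto general subspaces of $L^p$ \cite{Bj}. That technique, however, uses none of the rigidity of $p$-harmonic functions, and it does not say whether the loss occurs for a prescribed source on a prescribed domain. To the best of our knowledge, the optimal exponent has not been determined for any $p\neq2$, even for $f=0$ on a disc.

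In this paper we settle the question for $1<p<2$ and show that the range $p>2$ behaves differently. Throughout, $\Omega\subset\R^d$ is a bounded Lipschitz domain and $d\ge2$. Our contributions are the following.

\begin{itemize}
\item[1.] \textbf{The exact exponent for $1<p<2$}: Estimate \eqref{post} holds with $\beta=\frac p2$ (Theorem~\ref{thm:upper}). For every $\Omega$ and every $f$, a matching lower bound holds in every ball of the trace space (Theorem~\ref{thm:lower}). Any better bound fails along $\tanh$ networks for generic $g$, whichever modulus of continuity is applied to the interior residual (Corollary~\ref{cor:nn}).

\item[2.] \textbf{An unavoidable power loss for $p>2$}: Estimate \eqref{post} holds with $\beta=\frac2p$, and this is optimal if the domain and the source are arbitrary (Example~\ref{ex:annulus}). Moreover, there is $\beta_p<1$ such that, for every $\Omega$ and every $f$, all exponents $\beta>\beta_p$ fail for generic $g$. Together with the first result, this shows that the $p$-harmonic extension is Lipschitz on no ball of the trace space when $p\ne2$.

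\item[3.] \textbf{A gain over the energy method for $p>d$}: If $f=0$ and $p>d$, then \eqref{post} holds with some $\beta>\frac2p$ (Theorem~\ref{thm:gain}). In the plane, therefore, the energy exponent is optimal for the $p$-harmonic extension if and only if $p\le2$.
\end{itemize}

The first result has a simple mechanism. For $p<2$, the effective conductivity $|\nabla u|^{p-2}$ is small where the gradient is large. Rapidly oscillating boundary values thus create a thin insulating layer. A slowly varying perturbation of the data is absorbed inside this layer, where it produces a large gradient error.

Several of our tools come from earlier work. The oscillating solutions are due to Wolff \cite{Wolff} and Lewis \cite{Lewis}, and Salo and Zhong \cite{SZ} concentrated them at a boundary point to solve an inverse problem. For $p>2$ we use the description of planar critical points in \cite{Aronsson,IM}. The third result combines the Hessian inequality used by Sarsa \cite{Sarsa} with a weighted energy estimate in the manner of Agmon \cite{Agmon}.

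Section~\ref{sec:prelim} collects notation and known results, and Section~\ref{sec:upper} proves the improved estimates. Section~\ref{sec:cell} constructs periodic examples in a half-plane, which Section~\ref{sec:lower} transfers to arbitrary domains and sources. Section~\ref{sec:concl} states what remains open.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations and auxiliary results}

The letters $c$ and $C$ denote positive constants, and $a\approx b$ means $ca\le b\le Ca$. We write $\BB_r(x)$ for an open ball and $\BB_r=\BB_r(0)$. The norms of $L^p(\Omega)$, $W^{1,p}(\Omega)$ and $W^{-1,p'}(\Omega)$ are $\|\cdot\|_p$, $\|\cdot\|_{1,p}$ and $\|\cdot\|_{-1,p'}$. We set $\X:=W^{1-\frac1p,p}(\partial\Omega)$. The trace operator $\gamma:W^{1,p}(\Omega)\to\X$ is bounded and has a bounded linear right inverse $Z$.

For $f\in W^{-1,p'}(\Omega)$ and $g\in\X$, problem \eqref{plap} has a unique weak solution $S_f(g)$, and bounded data give bounded solutions in $W^{1,p}(\Omega)$; see \cite[Section 2]{CKK}. With $\rho(x):=\operatorname{dist}(x,\partial\Omega)$, we have the Hardy inequality \cite{Necas}
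\begin{equation}\label{hardy}
\int_\Omega\rho^{-2}\zeta^2\le C\int_\Omega|\nabla\zeta|^2\qquad\text{for }\zeta\in W_0^{1,2}(\Omega).
\end{equation}

Let $A(\xi):=|\xi|^{p-2}\xi$ and $D(\xi,\eta):=(|\xi|+|\eta|)^{p-2}|\xi-\eta|^2$, with $D(0,0)=0$. The following inequalities are standard; see \cite{BL} or \cite[Lemma 4.1]{CKK}.

\begin{lemma}\label{lem:alg}
For $1<p<\infty$ and $\xi\ne\eta$,
\[
|A(\xi)-A(\eta)|\le C(|\xi|+|\eta|)^{p-2}|\xi-\eta|,\qquad (A(\xi)-A(\eta))\cdot(\xi-\eta)\ge cD(\xi,\eta).
\]
In particular, $A:L^p\to L^{p'}$ is uniformly continuous on bounded sets, with a modulus independent of the underlying domain.
\end{lemma}

A \emph{modulus} is a continuous, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

\subsection{Neural networks and residuals}

Given $f$ and $g$, we put $u^*:=S_f(g)$ and
\[
R(v):=-\Delta_pv-f\in W^{-1,p'}(\Omega),\qquad B(v):=\gamma v-g\in\X .
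\]
Both residuals depend continuously on $v\in W^{1,p}(\Omega)$. Our upper bounds hold for general Sobolev functions $v$. For the lower bounds, the only property of networks that we need is that feed-forward $\tanh$ networks, of unrestricted width, are dense in $W^{1,p}(\Omega)$ \cite{Hornik}.

\subsection{Overview of \texorpdfstring{$p$}{p}-harmonic functions}

A $p$-harmonic function is of class $C^{1,\alpha}$ for some $\alpha=\alpha(d,p)\in(0,1)$, and it is smooth where its gradient does not vanish. On concentric balls compactly contained in its domain,
\begin{equation}\label{c1a}
\operatorname*{osc}_{\BB_{\tau r}(x)}\nabla u\le C\tau^\alpha\Big(r^{-d}\int_{\BB_r(x)}|\nabla u|^p\Big)^{1/p},\qquad0<\tau\le\tfrac12;
\end{equation}
see, for example, \cite[Theorem 4.1]{Sarsa}.

On $\{\nabla u\ne0\}$, let $L_u:=\diver(A'(\nabla u)\nabla\,\cdot\,)$. Since $L_u\partial_iu=0$, the chain rule gives, for smooth $\Psi$,
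\begin{equation}\label{chain}
L_u\big(\Psi(\nabla u)\big)=\operatorname{tr}\big(\nabla^2\Psi(\nabla u)\,\nabla^2u\,A'(\nabla u)\,\nabla^2u\big).
\end{equation}
We evaluate this at a point in an orthonormal frame whose first vector is $\nabla u/|\nabla u|$. If $u_{ij}$ are the entries of the Hessian in this frame, then
\begin{equation}\label{frame}
A'(\nabla u)=|\nabla u|^{p-2}\operatorname{diag}(p-1,1,\dots,1),\qquad(p-1)u_{11}+\sum_{i\ge2}u_{ii}=0 .
\end{equation}

We also need two facts about the plane, whose points we denote by $z=(z_1,z_2)$.

\begin{theorem}[Wolff's solutions \cite{Wolff,Lewis}; see {\cite[Section 3]{SZ}}]\label{thm:wolff}
For $1<p<\infty$, there is a smooth function $a$ with a period $\Lambda>0$ such that $a^2+(a')^2>0$ everywhere and $e^{-z_2}a(z_1)$ is $p$-harmonic in $\R^2$.
\end{theorem}

\begin{theorem}[Planar critical points \cite{BI,Aronsson,IM}; see also \cite{AL}]\label{thm:crit}
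Let $p>2$, and let $U$ be a nonconstant $p$-harmonic function in a planar domain.
\begin{itemize}
\item[(1)] The map $\partial_1U-i\partial_2U$ is quasiregular. Hence the critical points of $U$ are isolated, and the winding number of this map around each of them, called the multiplicity, is positive.
\item[(2)] If $0$ is a critical point of multiplicity $N$, then $U(z)=U(0)+P(z)+o(|z|^\lambda)$ as $z\to0$. Here $P$ is $p$-harmonic in $\R^2$, positively homogeneous of degree $\lambda>1$, and either even or odd. Moreover, $\nabla P\ne0$ away from $0$, and
\begin{equation}\label{lambda}
(\lambda-1)^2=\Big(\frac N{N+1}\Big)^2\lambda\Big(\lambda-\frac{p-2}{p-1}\Big).
\end{equation}
\end{itemize}
\end{theorem}

The last factor in \eqref{lambda} lies between $\lambda-1$ and $\lambda$, so that
\begin{equation}\label{lambdabd}
\tfrac12(N+1)\le\lambda\le N+1 .
\end{equation}

\section{Improved error estimates for approximate solutions}\label{sec:upper}

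\subsection{General source terms}

We first record what the quasi-norm argument of \cite{BL,Chow} gives when the two residuals are treated separately.

\begin{proposition}\label{prop:stab}
Let $1<p<\infty$ and $\|u\|_{1,p},\|v\|_{1,p}\le K$. With $C=C(p,\Omega,K)$, we have the following:
\begin{itemize}
\item[(1)] If $\gamma u=\gamma v$, then $\|v-u\|_{1,p}\le C\|\Delta_pv-\Delta_pu\|_{-1,p'}^{\min\{1,\frac1{p-1}\}}$.
\item[(2)] If $\Delta_pu=\Delta_pv$, then $\|v-u\|_{1,p}\le C\|\gamma v-\gamma u\|_{\X}^{\min\{\frac p2,\frac2p\}}$.
\end{itemize}
\end{proposition}

\begin{proof}
Set $h:=v-u$, $J:=A(\nabla v)-A(\nabla u)$, $D:=D(\nabla u,\nabla v)$ and $E:=\int_\Omega D$. By the definition of $D$ and Lemma~\ref{lem:alg},
\begin{align*}
|\nabla h|^p&\le D, & |J|&\le C(|\nabla u|+|\nabla v|)^{\frac{p-2}2}D^{\frac12} &&\text{if }p\ge2,\\
|J|^{p'}&\le CD, & |\nabla h|&\le(|\nabla u|+|\nabla v|)^{\frac{2-p}2}D^{\frac12} &&\text{if }p\le2 .
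\end{align*}
With $q_+:=\max\{p,2\}$ and $q_-:=\min\{p,2\}$, H\"older's inequality yields
\[
\|\nabla h\|_p^{q_+}\le CE\le C\int_\Omega J\cdot\nabla h,\qquad\|J\|_{p'}\le CE^{1-1/q_-}.
\]
In case (1), the integral is at most $\|\Delta_pv-\Delta_pu\|_{-1,p'}\|h\|_{1,p}$, and the Poincar\'e inequality gives the claim.

In case (2), let $\eps:=\|\gamma h\|_\X$ and $w:=Z\gamma h$. Then $\int J\cdot\nabla h=\int J\cdot\nabla w\le CE^{1-1/q_-}\eps$. Hence $E\le C\eps^{q_-}$ and $\|\nabla h\|_p\le C\eps^{q_-/q_+}$. We conclude by applying the Poincar\'e inequality to $h-w$ and using $\eps\le CK$.
\end{proof}

\begin{theorem}[\textit{A posteriori} estimate]\label{thm:upper}
Let $1<p<\infty$, and let $v\in W^{1,p}(\Omega)$ satisfy $\|R(v)\|_{-1,p'}\le1$ and $\|B(v)\|_\X\le1$. Then \eqref{post} holds with $\beta=\min\{\frac p2,\frac2p\}$. The constant depends only on $p$, $\Omega$ and bounds for $\|f\|_{-1,p'}$ and $\|g\|_\X$.
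\end{theorem}

\begin{proof}
The functions $v$, $\tilde v:=S_f(\gamma v)$ and $u^*$ solve \eqref{plap} with bounded data. Apply Proposition~\ref{prop:stab}(1) to $v,\tilde v$ and Proposition~\ref{prop:stab}(2) to $\tilde v,u^*$.
\end{proof}

\begin{remark}\label{rem:int}
The interior exponent cannot be raised. Take $f=0$ and $v=u^*+t\varphi$ with $0\ne\varphi\in C_0^\infty(\Omega)$ and $t\downarrow0$. The residual is $O(t^{p-1})$ if $u^*=0$, and $O(t)$ if $u^*=x_1$.
\end{remark}

For $p>2$, the exponent $\frac2p$ is easily seen to be optimal if we may choose the domain and the source.

\begin{example}\label{ex:annulus}
Let $p>2$, $\Omega=\{1<|x|<3\}$ and $F(r):=|r-2|^{\frac{p-1}{p-2}}$. For $0\le t<\frac12$, the functions
\[
u_t(x):=\int_1^{|x|}\big(r^{1-d}(F(r)+t)\big)^{\frac1{p-1}}\,\mathrm{d}r
\]
all have the H\"older continuous source $f=-|x|^{1-d}F'(|x|)$. The radial derivative of $u_t-u_0$ is comparable to $t/(|r-2|+t^{\frac{p-2}{p-1}})$. Therefore
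\[
\|\gamma(u_t-u_0)\|_\X\approx t\log(1/t),\qquad\|\nabla(u_t-u_0)\|_p\approx t^{2/p},
\]
and \eqref{post} fails at $u^*=u_0$ for every $\beta>\frac2p$.
\end{example}

\subsection{Vanishing source and \texorpdfstring{$p>d$}{p>d}}

In Example~\ref{ex:annulus}, the error accumulates near a sphere on which $\nabla u_0$ vanishes. For $p>d$, the following inequality prevents $p$-harmonic functions from degenerating in this way. Its first step is the case $s=-2$ of the computation in \cite[Section 3]{Sarsa}.

\begin{lemma}\label{lem:hardy}
Let $p>d$, let $u,v$ be $p$-harmonic in $\Omega$, and set $s:=\max\{|\nabla u|,|\nabla v|\}$. For every Lipschitz function $\phi$ with compact support in $\Omega$,
\[
\int_{\{s>0\}}s^{p-2}\Big(\frac{|\nabla s|^2}{s^2}+\frac1{\rho^2}\Big)\phi^2\le C(p,\Omega)\int_\Omega s^{p-2}|\nabla\phi|^2 .
\]
\end{lemma}

\begin{proof}
Write $\sigma:=|\nabla u|$. By \eqref{frame}, $\sum_{i,j\ge2}u_{ij}^2\ge\frac{(p-1)^2}{d-1}u_{11}^2$. Thus \eqref{chain} with $\Psi=\log|\cdot|$ gives, on $\{\sigma>0\}$,
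\begin{align*}
L_u\log\sigma&=\sigma^{p-4}\Big(-(p-1)u_{11}^2+(p-2)\sum_{j\ge2}u_{1j}^2+\sum_{i,j\ge2}u_{ij}^2\Big)\\
&\ge\sigma^{p-4}\Big(\frac{(p-1)(p-d)}{d-1}u_{11}^2+(p-2)\sum_{j\ge2}u_{1j}^2\Big)\ge c\,\sigma^{p-4}|\nabla\sigma|^2 .
\end{align*}
Multiply by $\eta(\sigma)\phi^2$, where $0\le\eta\le1$ is smooth, nondecreasing and zero near $0$, and integrate by parts. The term containing $\eta'$ is nonpositive, so
\[
\int\eta(\sigma)\sigma^{p-4}|\nabla\sigma|^2\phi^2\le C\int\eta(\sigma)\sigma^{p-3}|\nabla\sigma||\phi||\nabla\phi| .
\]
By the Cauchy--Schwarz inequality and the limit $\eta\uparrow1$ on $(0,\infty)$,
\[
\int_{\{\sigma>0\}}\sigma^{p-4}|\nabla\sigma|^2\phi^2\le C\int_\Omega\sigma^{p-2}|\nabla\phi|^2 .
\]
The function $s$ is locally Lipschitz on $\{s>0\}$. Adding the last inequality to its counterpart for $v$ bounds the term containing $\nabla s$. For the other term, apply \eqref{hardy} to $\max\{s,\tau\}^{(p-2)/2}\phi$, use the bound just proved, and let $\tau\downarrow0$.
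\end{proof}

\begin{theorem}[Improved estimate for $f=0$]\label{thm:gain}
Let $p>d$ and $f=0$. Then the conclusion of Theorem~\ref{thm:upper} holds with an exponent $\beta=\beta(p,\Omega)>\frac2p$.
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{thm:upper}, we may assume that $v$ is $p$-harmonic. Let $u:=u^*$, $h:=v-u$ and $\eps:=\|\gamma h\|_\X\le1$, and define $s$ as in Lemma~\ref{lem:hardy}. We may also assume that $\nabla h\not\equiv0$, so that $\eps>0$.

\smallskip
(Step 1: a slowly varying majorant) Define
\[
m(x):=\sup_{y\in\Omega}\frac{\rho(y)|\nabla h(y)|}{\rho(y)+|x-y|}.
\]
Then $m>0$ and $m\ge|\nabla h|$. For $0<\tau\le\frac12$, put $F:=\tau^{-d}|\nabla h|^p+\tau^{\alpha p}s^p$. Applying \eqref{c1a} to $u$ and $v$ gives
\[
|\nabla h(y)|^p\le C\rho(y)^{-d}\int_{\BB_{\rho(y)/2}(y)}F .
\]
For $y'$ in this ball, $\rho(y')\approx\rho(y)$ and $\rho(y')+|x-y'|\le2(\rho(y)+|x-y|)$. Consequently,
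\[
m(x)^p\le C\int_\Omega\frac{\rho(y')^{p-d}}{(\rho(y')+|x-y'|)^p}F(y')\,\mathrm{d}y' .
\]
The kernel is at most $\rho(x)^{-d}$, so $m$ is finite. Its integral in $x$ is bounded because $p>d$. Proposition~\ref{prop:stab}(2) now gives $\|m\|_p^p\le C(\tau^{-d}\eps^2+\tau^{\alpha p})$. Choosing $\tau=\frac12\eps^{2/(d+\alpha p)}$, we obtain
\begin{equation}\label{mbound}
\|m\|_p\le C\eps^\kappa,\qquad\kappa:=\frac{2\alpha}{d+\alpha p}\in(0,1).
\end{equation}
Since $\rho(x)\le\rho(y)+|x-y|$, the definition of $m$ also shows that $\log m$ is locally Lipschitz, with $|\nabla\log m|\le1/\rho$.

\smallskip
(Step 2: a weighted energy estimate) For $0<\delta<\frac{p-2}2$, let $\Theta:=(m/\max\{m,s\})^\delta$. This function is locally Lipschitz, and
\[
|\nabla\Theta|\le\delta\,\Theta\,\big(\rho^{-1}+s^{-1}|\nabla s|\big)\qquad\text{a.e. on }\{s>0\}.
\]
Approximating $h-Z\gamma h\in W_0^{1,p}(\Omega)$, we write $h=\varphi+w$ with $\varphi\in C_0^\infty(\Omega)$ and $\|w\|_{1,p}\le C\eps$. Consider the finite integrals
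\[
I_1:=\int s^{p-2}\Theta^2|\nabla h|^2,\qquad I_2:=\int s^{p-2}\Theta^2|\nabla w|^2,\qquad I_3:=\int s^{p-2}\varphi^2|\nabla\Theta|^2 .
\]
Lemma~\ref{lem:hardy} with $\phi=\Theta\varphi$ gives $I_3\le C\delta^2(I_1+I_2+I_3)$. Testing the difference of the two equations with $\Theta^2\varphi$ and using Lemma~\ref{lem:alg} gives $I_1\le CI_1^{1/2}(I_2^{1/2}+I_3^{1/2})$. Both constants depend only on $p$ and $\Omega$. We may therefore fix $\delta=\delta(p,\Omega)$ so small that $I_1\le CI_2$.

Now $|\nabla h|\le2\min\{m,s\}$, which implies $|\nabla h|^{p-2}\le Cs^{p-2}\Theta^2$. By H\"older's inequality and \eqref{mbound},
\[
\|\nabla h\|_p^p\le CI_1\le C\int s^{p-2-2\delta}m^{2\delta}|\nabla w|^2\le C\|s\|_p^{p-2-2\delta}\|m\|_p^{2\delta}\eps^2\le C\eps^{2+2\delta\kappa}.
\]
The Poincar\'e inequality for $\varphi$ completes the proof, with $\beta=(2+2\delta\kappa)/p\in(\frac2p,1)$.
\end{proof}

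\section{Periodic examples in the half-plane}\label{sec:cell}

\subsection{The periodic Dirichlet problem}

Let $H:=\R\times(0,\infty)$ and $Y:=(0,1)\times(0,\infty)$. We denote by $\V$ the space of bounded functions $U\in W^{1,p}_{\rm loc}(H)$ that are $1$-periodic in $z_1$ and satisfy
\[
[U]:=\|\nabla U\|_{L^p(Y)}<\infty .
\]
Let $\V_0$ be the subspace of functions with zero trace on $\partial H$. For $\Phi\in\V_0$, extended by zero, set $\Phi^\kappa(z):=\Phi(z_1,z_2-\kappa)$. Then $[\Phi^\kappa-\Phi]\to0$ as $\kappa\downarrow0$.

\begin{lemma}\label{lem:cell}
For each $G\in\V$, there is a unique $p$-harmonic function in $G+\V_0$. Every $p$-harmonic $U\in\V$ satisfies
\begin{equation}\label{cellweak}
\int_YA(\nabla U)\cdot\nabla\Phi=0\qquad\text{for all }\Phi\in\V_0 .
\end{equation}
If $U,V\in\V$ are $p$-harmonic and $U\le V$ on $\partial H$, then $U\le V$ in $H$.
\end{lemma}

\begin{proof}
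Existence follows by minimizing $[\,\cdot\,]$ over $G+\V_0$, since a minimizing sequence can be truncated at $\pm\|G\|_{L^\infty}$. If $\Phi$ vanishes for small and for large $z_2$, then \eqref{cellweak} follows from a periodic partition of unity. In general, replace $\Phi$ by $\Phi^\kappa$ and cut it off between the heights $T$ and $2T$. The gradient of the cutoff contributes $O(T^{1/p-1})$ in $L^p(Y)$, so we can pass to the limit. Testing with $(U-V)_+$ gives comparison, and hence uniqueness.
\end{proof}

The examples that we need have the following form.

\begin{definition}\label{def:real}
An exponent $\beta\in(0,1)$ is \emph{realized} if there are $c,C>0$ such that, for every sufficiently small $\eps>0$, there exist $G\in\V$ and $p$-harmonic $U,V\in\V$ with
\[
V-U-G\in\V_0,\qquad[U]\le C,\qquad[G]\le C\eps,\qquad[V-U]\ge c\,\eps^\beta .
\]
\end{definition}

\subsection{An insulating layer for \texorpdfstring{$1<p<2$}{1<p<2}}

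\begin{proposition}\label{prop:sing}
For $1<p<2$, the exponent $\frac p2$ is realized.
\end{proposition}

\begin{proof}
Let $M\ge1$ be a constant to be chosen. For $k\in\Lambda\mathbb N$ with $k>M$, define $t>0$ by
\begin{equation}\label{tk}
t^{2-p}k^{p-1}=e^{-M}.
\end{equation}
With $a$ from Theorem~\ref{thm:wolff}, set
\[
U:=e^{-kz_2}a(kz_1),\qquad G:=t\cos(2\pi z_1)(1-z_2)_+ .
\]
Then $U\in\V$ is $p$-harmonic, $|\nabla U|\approx ke^{-kz_2}$, $[U]\approx k^{1/p'}$ and $[G]\le Ct$. Let $V$ be the $p$-harmonic function in $U+G+\V_0$, and write $h:=V-U$ and $D:=D(\nabla U,\nabla V)$. Until $M$ is fixed, all constants depend only on $p$.

\smallskip
(Step 1: the energy of the perturbation) The function $G_k:=t\cos(2\pi z_1)(1-kz_2)_+$ has the same trace as $h$. Since $p<2$, Lemma~\ref{lem:alg} gives $|A(\nabla V)-A(\nabla U)|\le C|\nabla U|^{(p-2)/2}D^{1/2}$. We use $h-G_k$ in \eqref{cellweak} for both $U$ and $V$ and apply the Cauchy--Schwarz inequality. This yields
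\begin{equation}\label{layer}
\int_YD\le C\int_Y|\nabla U|^{p-2}|\nabla G_k|^2\le Ct^2k^{p-1}.
\end{equation}

\smallskip
(Step 2: the perturbation outside the layer) Distinguishing the cases $|\nabla h|\le|\nabla U|$ and $|\nabla h|>|\nabla U|$, we see that
\[
|\nabla h|\le C\big(|\nabla U|^{\frac{2-p}2}D^{\frac12}+D^{\frac1p}\big).
\]
Split the unit square into $Q_1:=(0,1)\times(0,M/k)$ and $Q_2:=(0,1)\times(M/k,1)$. We have $\int_{Q_2}|\nabla U|^{2-p}\le Ck^{1-p}e^{-(2-p)M}$. By H\"older's inequality, \eqref{layer} and \eqref{tk},
\begin{equation}\label{outside}
\int_{Q_2}|\nabla h|\le Ct\big(e^{-(2-p)M/2}+e^{-M/p}\big).
\end{equation}

\smallskip
(Step 3: the perturbation inside the layer) The trace and Poincar\'e inequalities in $W^{1,1}((0,1)^2)$ give
\[
\int_{Q_1\cup Q_2}|\nabla h|\ge c\inf_{b\in\R}\int_0^1|t\cos(2\pi z_1)-b|\,\mathrm{d}z_1\ge c_0t
\]
with an absolute constant $c_0>0$. Fix $M=M(p)$ so large that the right-hand side of \eqref{outside} is at most $c_0t/2$. Then $\int_{Q_1}|\nabla h|\ge c_0t/2$. Since $|Q_1|=M/k$, H\"older's inequality implies $[h]\ge c\,t\,k^{1/p'}$.

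Finally, divide $U$, $V$ and $G$ by $k^{1/p'}$. By \eqref{tk}, the new functions satisfy
\[
[U]\le C,\qquad[G]\le Ctk^{-1/p'}\le Ct^{2/p},\qquad[V-U]\ge ct .
\]
As $k$ runs through $\Lambda\mathbb N$, the numbers $t^{2/p}$ tend to zero and their consecutive ratios tend to one. Every small $\eps$ is thus comparable to one of them.
\end{proof}

\subsection{A critical point of high order for \texorpdfstring{$p>2$}{p>2}}

For $p>2$, the conductivity is small near critical points. We place a critical point of high multiplicity on the boundary. A perturbation then approaches its boundary value there very slowly, which is costly in $W^{1,p}$.

\begin{proposition}\label{prop:deg}
For every $p>2$, some exponent $\beta_p<1$ is realized.
\end{proposition}

\begin{proof}
Fix an integer $N_0\ge3$ such that $\frac{4(p-1)}{(p-2)N_0}<1-\frac2p$.

\smallskip
(Step 1: the unperturbed solution) Let $\mathbb S$ be the unit sphere in a $(2N_0+1)$-dimensional space of $1$-periodic trigonometric polynomials with mean zero. For $b\in\mathbb S$, let $U_b\in\V$ be the $p$-harmonic function with trace $b$; it is nonconstant. By Lemma~\ref{lem:cell}, the map $b\mapsto U_b$ is odd and continuous in the uniform norm. The energies $[U_b]$ are bounded, so by \eqref{c1a} the map is also continuous into $C^1_{\rm loc}(H)$.

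Given $N_0$ distinct points of $H$, the Borsuk--Ulam theorem provides $b\in\mathbb S$ such that $\nabla U_b$ vanishes at all of them. Let these points tend to $e_2=(0,1)$, and pass to a subsequence along which $b\to b_*$. Winding numbers on a small fixed circle around $e_2$ are preserved in this limit. By Theorem~\ref{thm:crit}(1), $e_2$ is therefore a critical point of $U_{b_*}$ of some multiplicity $N\ge N_0$. We set
\[
U(z):=U_{b_*}(z+e_2)-U_{b_*}(e_2).
\]
This function is $p$-harmonic in $\{z_2>-1\}$, and $U(\cdot+e)\in\V$ whenever $|e|<1$. From now on, constants may depend on $U$, which has been chosen in terms of $p$ alone.

Let $P$ and $\lambda$ be given by Theorem~\ref{thm:crit}(2). The functions $U_r:=r^{-\lambda}U(r\,\cdot)$ converge locally uniformly to $P$ as $r\downarrow0$. By interior $C^{1,\alpha}$ and Schauder estimates, they converge in $C^2$ near the unit circle, where $\nabla P\neq0$. In particular, $|\nabla U(z)|\approx|z|^{\lambda-1}$ near $0$. Note that $2\le\lambda\le N+1$ by \eqref{lambdabd}.

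\smallskip
(Step 2: a barrier) On $\overline H\setminus\{0\}$, write $\nabla P=\sigma(\cos\vartheta,\sin\vartheta)$ with $\sigma>0$ and $\vartheta$ smooth. The winding number of $\nabla P$ around $0$ is $-N$, and $P$ is even or odd. Hence, if $\vartheta=\vartheta_0$ on the positive $z_1$-axis, then $\vartheta=\vartheta_0-N\pi$ on the negative one. Define $\ell>0$ and $\psi$ by
\[
\ell(\ell+p-2)=\frac{4(p-1)}{N^2},\qquad\psi=\Psi(\sigma,\vartheta):=\sigma^\ell\sin^2\frac{\vartheta-\vartheta_0}N .
\]
The function $\psi$ is nonnegative, is not identically zero, and vanishes on $\partial H\setminus\{0\}$. It is homogeneous of degree
\begin{equation}\label{mu}
\mu:=\ell(\lambda-1)\le\frac{4(p-1)}{(p-2)N}<1-\frac2p .
\end{equation}
In the frame of \eqref{frame}, $P_{22}=-(p-1)P_{11}$, so that
\[
\nabla^2P\,A'(\nabla P)\,\nabla^2P=\sigma^{p-2}Q\operatorname{diag}(1,p-1),\qquad Q:=(p-1)P_{11}^2+P_{12}^2 .
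\]
Here $Q>0$, because $\nabla^2P(z)z=(\lambda-1)\nabla P(z)\ne0$. Formula \eqref{chain} now gives
\[
L_P\psi=\sigma^{p-2}Q\Big(\Psi_{\sigma\sigma}+(p-1)\Big(\frac{\Psi_\sigma}\sigma+\frac{\Psi_{\vartheta\vartheta}}{\sigma^2}\Big)\Big)=\frac{2(p-1)}{N^2}\,\sigma^{p+\ell-4}Q>0
\]
on $\overline H\setminus\{0\}$. On the closed upper unit semicircle we have, for small $r$ and $\tau$,
\[
\Delta_p(U_r+\tau\psi)=\int_0^\tau\diver\big(A'(\nabla U_r+\tau'\nabla\psi)\nabla\psi\big)\,\mathrm{d}\tau' .
\]
The integrand tends uniformly to $L_P\psi$ as $r,\tau\to0$. After rescaling, we find $r_0\in(0,\frac12)$ and $\tau_0>0$ such that $\nabla U\ne0$ for $0<|z|\le r_0$ and
\begin{equation}\label{sub}
\Delta_p(U+\tau\psi)(z)>0\qquad\text{if }z\in H,\quad|z|\le r_0,\quad0<\tau\le\tau_0|z|^{\lambda-\mu}.
\end{equation}

\smallskip
(Step 3: the perturbed solution) Since $\lambda\ge2$, there is $C_1$ such that $|\nabla U(z)|\le C_1|z|$ on $[-1,1]\times[-\frac12,\frac12]$. For $0<\eps<\frac12$, let
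\[
G:=C_1\eps\,|\sin\pi z_1|\,(1-z_2)_+ ,
\]
and let $V$ be the $p$-harmonic function in $U+G+\V_0$. Then $[G]\le C\eps$ and $V\ge U$. As $p>2$, the function $V$ is continuous on $\overline H$, and $V(0)=U(0)$.

For a unit vector $e$ and $z\in\partial H$ with $|z_1|\le\frac12$, we have
\[
U(z+\eps e)-U(z)\le C_1\eps(|z_1|+\eps)\le G(z)+C_1\eps^2 .
\]
By periodicity and Lemma~\ref{lem:cell}, $V\ge U(\cdot+\eps e)-C_1\eps^2$ in $H$. At a point $z$ with $|z|=r_0$, we choose $e=\nabla U(z)/|\nabla U(z)|$. For small $\eps$ this gives
\begin{equation}\label{arc}
V-U\ge c_1\eps\qquad\text{on }H\cap\partial\BB_{r_0}.
\end{equation}

\smallskip
(Step 4: comparison) Let $\psi_*=\psi(z_*)>0$ be the maximum of $\psi$ on the upper unit semicircle. Set
\[
\tau:=\frac{c_1\eps}{\psi_*r_0^\mu},\qquad r:=\Big(\frac\tau{\tau_0}\Big)^{\frac1{\lambda-\mu}},
\]
and take $\eps$ so small that $2r<r_0$. By \eqref{sub}, the function $U+\tau(\psi-\psi_*r^\mu)$ is a subsolution in $\{z\in H:r<|z|<r_0\}$. It is at most $U\le V$ on the inner arc and on the flat sides, and at most $V$ on the outer arc by \eqref{arc}. The comparison principle therefore yields
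\[
(V-U)(2rz_*)\ge\tau\psi_*(2^\mu-1)r^\mu\ge c\,\eps\,r^\mu .
\]
Since $(V-U)(0)=0$, Morrey's inequality on $H\cap\BB_{2r}$ bounds the left-hand side by $Cr^{1-2/p}[V-U]$. Thus
\[
[V-U]\ge c\,\eps\,r^{\mu-1+\frac2p}\ge c\,\eps^{\beta_p},\qquad\beta_p:=\frac{\lambda-1+2/p}{\lambda-\mu},
\]
and $\beta_p<1$ by \eqref{mu}.
\end{proof}

\section{Lower bounds on Lipschitz domains}\label{sec:lower}

We now insert many periods of these examples into a very small neighborhood of a boundary point. In the limit, they interact neither with the source nor with the rest of the solution.

\begin{proposition}\label{prop:transfer}
Let $1<p<\infty$. There are linear maps $T_n:\V\to W^{1,p}(\Omega)$ such that, for every $U\in\V$, we have the following as $n\to\infty$:
\begin{itemize}
\item[(1)] $\|T_nU\|_{1,p}\to[U]$.
\item[(2)] If $U\in\V_0$, then $\|\gamma T_nU\|_\X\to0$.
\item[(3)] If $U$ is $p$-harmonic, then for all $f\in W^{-1,p'}(\Omega)$ and $g\in\X$,
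\[
\|S_f(g+\gamma T_nU)-S_f(g)-T_nU\|_{1,p}\to0 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
By Rademacher's theorem, $\partial\Omega$ has a tangent plane at some point. After a rigid motion, this point is $0$ and the inner normal is $e_d$. We can then choose $0<r_n\le n^{-2}$ such that $\Omega_n:=r_n^{-1}\Omega+e_d/n$ satisfies
\begin{equation}\label{flat}
\BB_n\cap\{x_d>2/n\}\subset\BB_n\cap\Omega_n\subset\BB_n^+:=\BB_n\cap\{x_d>0\}.
\end{equation}
Fix $0\le\chi\in C_0^\infty(\BB_1)$ such that $\chi^{p-1}$ is smooth and $\int_{\R^{d-1}}\chi(x',0)^p\,\mathrm{d}x'=1$; a multiple of the usual exponential bump will do. Let $\chi_n:=\chi(\cdot/n)$. We regard $U$ as a function of $(x_1,x_d)$ on $\{x_d>0\}$ and define
\[
U_n:=n^{-\frac{d-1}p}\chi_nU\quad\text{on }\Omega_n,\qquad T_nU(x):=r_n^{1-\frac dp}\,U_n(x/r_n+e_d/n),
\]
where $U_n=0$ outside $\BB_n$. The second scaling preserves $L^p$ norms of gradients and integrals of the form $\int A(\nabla u)\cdot\nabla\varphi$. The support of $T_nU$ lies in $\BB_{2/n}$.

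\smallskip
(1) We have $\|T_nU\|_p\le Cr_nn^{1/p}\|U\|_{L^\infty}\to0$. Moreover, $F_n:=n^{-(d-1)/p}\chi_n\nabla U$ satisfies
\begin{equation}\label{Fn}
\|\nabla U_n-F_n\|_{L^p(\Omega_n)}\le Cn^{\frac1p-1}\|U\|_{L^\infty}\to0 .
\end{equation}
By periodicity,
\[
\int_{\BB_n^+}|F_n|^p=\int_{(0,1)^{d-1}\times(0,\infty)}|\nabla U|^p\;n^{1-d}\sum_{j\in\mathbb Z^{d-1}}\chi\Big(\frac{x'+j}n,\frac{x_d}n\Big)^p\,\mathrm{d}x .
\]
The Riemann sums are uniformly bounded and tend pointwise to $1$, so the integral tends to $[U]^p$. The contribution of $\{0<x_d\le2/n\}$ tends to zero. In view of \eqref{flat}, this proves (1).

\smallskip
(2) If $2/n<\kappa$, then $T_nU^\kappa$ has compact support in $\Omega$. By (1),
\[
\limsup_{n\to\infty}\|\gamma T_nU\|_\X\le\|\gamma\|\,[U-U^\kappa],
\]
and we let $\kappa\downarrow0$.

\smallskip
(3) Let $\varphi\in C_0^\infty(\Omega_n)$. By \eqref{flat}, $\chi_n^{p-1}\varphi$ is a test function in $\{x_d>0\}$. Hence
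\[
\int_{\Omega_n}A(F_n)\cdot\nabla\varphi=-n^{-\frac{d-1}{p'}}\int_{\BB_n^+}\varphi\,A(\nabla U)\cdot\nabla(\chi_n^{p-1}).
\]
The function $\varphi$ vanishes on $\BB_n\cap\{x_d=0\}$. Hardy's inequality on vertical segments thus gives $\|\varphi/x_d\|_{L^p(\BB_n^+)}\le p'\|\nabla\varphi\|_{L^p(\Omega_n)}$. Since $|\nabla(\chi_n^{p-1})|\le C/n$, we obtain
\[
\Big|\int_{\Omega_n}A(F_n)\cdot\nabla\varphi\Big|\le C\Big(\int_Y\min\{1,z_2/n\}^{p'}|\nabla U|^p\Big)^{\frac1{p'}}\|\nabla\varphi\|_{L^p(\Omega_n)} .
\]
The integral over $Y$ tends to zero by dominated convergence. Together with \eqref{Fn} and Lemma~\ref{lem:alg}, this shows that $\|\Delta_pT_nU\|_{-1,p'}\to0$.

Now let $u:=S_f(g)$. The field $A(\nabla u+\nabla T_nU)-A(\nabla u)-A(\nabla T_nU)$ vanishes outside $\BB_{2/n}$, and $\|\nabla u\|_{L^p(\Omega\cap\BB_{2/n})}\to0$. By Lemma~\ref{lem:alg}, this field tends to zero in $L^{p'}(\Omega)$. Therefore $-\Delta_p(u+T_nU)\to f$ in $W^{-1,p'}(\Omega)$. The functions $u+T_nU$ and $S_f(g+\gamma T_nU)$ are bounded in $W^{1,p}(\Omega)$ and have equal traces, so Proposition~\ref{prop:stab}(1) completes the proof.
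\end{proof}

We can now prove our main result. We set $\beta_p:=\frac p2$ for $1<p<2$. For $p>2$, we let $\beta_p<1$ be the exponent of Proposition~\ref{prop:deg}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, let $1<p<\infty$ with $p\ne2$, and let $f\in W^{-1,p'}(\Omega)$. Then we have the following:
\begin{itemize}
\item[(1)] There are $c,\eps_0>0$, depending only on $p$ and $\Omega$, such that for all $g\in\X$, $\delta>0$ and $0<\eps<\eps_0\delta$, there exist $g_1,g_2\in\X$ with
\[
\|g_1-g\|_\X\le\delta,\qquad\|g_2-g_1\|_\X\le\eps,\qquad\|S_f(g_2)-S_f(g_1)\|_{1,p}\ge c\,\delta^{1-\beta_p}\eps^{\beta_p}.
\]
\item[(2)] If $\omega$ is a modulus with $\omega(\eps)=o(\eps^{\beta_p})$ as $\eps\downarrow0$, then there is a dense $G_\delta$ set $\mathcal G\subset\X$ such that
\[
\limsup_{\|b\|_\X\to0}\frac{\|S_f(g+b)-S_f(g)\|_{1,p}}{\omega(\|b\|_\X)}=\infty\qquad\text{for every }g\in\mathcal G .
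\]
\end{itemize}
\end{theorem}

\begin{proof}
(1) By Propositions~\ref{prop:sing} and \ref{prop:deg}, the exponent $\beta_p$ is realized. Take the functions of Definition~\ref{def:real} for the parameter $\eps/\delta$, and multiply them by a small fixed multiple of $\delta$. We obtain $p$-harmonic $U,V\in\V$ and $G\in\V$ with $V-U-G\in\V_0$ and
\[
\|\gamma\|\,[U]\le\frac\delta2,\qquad\|\gamma\|\,[G]\le\frac\eps2,\qquad[V-U]\ge2c\,\delta^{1-\beta_p}\eps^{\beta_p}.
\]
Set $g_1:=g+\gamma T_nU$ and $g_2:=g+\gamma T_nV$. Then $g_2-g_1=\gamma T_nG+\gamma T_n(V-U-G)$. For large $n$, the two upper bounds follow from Proposition~\ref{prop:transfer}(1) and (2). Parts (1) and (3) of that proposition show that $\|S_f(g_2)-S_f(g_1)\|_{1,p}\to[V-U]$, which gives the lower bound.

\smallskip
(2) For $j\in\mathbb N$, let $\mathcal G_j$ be the set of $g\in\X$ for which some $b\in\X$ satisfies
\begin{equation}\label{Gj}
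0<\|b\|_\X<1/j,\qquad\|S_f(g+b)-S_f(g)\|_{1,p}>j\,\omega(\|b\|_\X).
\end{equation}
This set is open, since $S_f$ is continuous. Given $g$ and $\delta$, choose $\eps<\min\{1/j,\eps_0\delta\}$ with $j\omega(\eps)<c\,\delta^{1-\beta_p}\eps^{\beta_p}$. The function $g_1$ from (1) then belongs to $\mathcal G_j$, so $\mathcal G_j$ is dense. By Baire's theorem, we may take $\mathcal G:=\bigcap_j\mathcal G_j$.
\end{proof}

The choice $\omega(\eps)=\eps^{\beta_p}/\log(e+1/\eps)$ gives a single set $\mathcal G$ on which all exponents larger than $\beta_p$ fail. For $1<p<2$, Theorem~\ref{thm:lower}(1) and Proposition~\ref{prop:stab}(2) show that the modulus of continuity of $S_f$ on every ball of $\X$ has the exact order $\eps^{p/2}$ as $\eps\downarrow0$. For PINNs we obtain the following consequence.

\begin{corollary}[Lower bound for neural networks]\label{cor:nn}
Let $\Omega$, $p$, $f$, $\omega$ and $\mathcal G$ be as in Theorem~\ref{thm:lower}, and fix $g\in\mathcal G$. For every modulus $\omega_r$, there are $\tanh$ networks $v_j\to u^*$ in $W^{1,p}(\Omega)$ such that
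\[
\|v_j-u^*\|_{1,p}>j\Big(\omega_r\big(\|R(v_j)\|_{-1,p'}\big)+\omega\big(\|B(v_j)\|_\X\big)\Big)\qquad\text{for all }j\in\mathbb N .
\]
\end{corollary}

\begin{proof}
Choose $b_j$ as in \eqref{Gj}. The function $S_f(g+b_j)$ has zero interior residual and boundary residual $b_j$, so it satisfies the asserted strict inequality. This inequality defines an open subset of $W^{1,p}(\Omega)$. By density, that subset contains a network $v_j$ within distance $1/j$ of $S_f(g+b_j)$. Finally, $S_f(g+b_j)\to u^*$.
\end{proof}

\begin{remark}
For $1<p<2$, the loss $\mathcal L=\|R\|_{-1,p'}^{1/(p-1)}+\|B\|_\X$ of \cite{CKK} certifies the error $C\mathcal L^{p-1}$. If the power $\frac1{p-1}$ in the loss is replaced by $\frac2p$, Theorem~\ref{thm:upper} gives the certificate $C\mathcal L^{p/2}$. By Corollary~\ref{cor:nn}, no loss of the form $\omega_r(\|R\|_{-1,p'})+\|B\|_\X$ certifies $o(\mathcal L^{p/2})$ for all boundary data. The corollary concerns certification only: its networks have unrestricted size, and we do not claim that they are produced by training.
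\end{remark}

\section{Conclusion}\label{sec:concl}

We have determined how strongly the trace norm of the boundary residual controls the $W^{1,p}$ error for the $p$-Laplace equation in dimension $d\ge2$. The best exponent valid for all Lipschitz domains and all data is $\min\{\frac p2,\frac2p\}$. For $1<p<2$, neither a smooth domain nor a vanishing source improves it. For $p>d$, a vanishing source does improve it, although a power loss remains for every $p\ne2$.

Some questions are left open. For $f=0$ and $p>d$, we have shown only that the supremum of the valid exponents lies strictly between $\frac2p$ and $1$. For $f=0$ and $2<p\le d$, we do not know whether it exceeds $\frac2p$. Finally, the generic data in Theorem~\ref{thm:lower} have no prescribed regularity beyond the trace space, and it would be useful to know the optimal exponent when $g$ is smooth.

\begin{thebibliography}{99}\small

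\bibitem{Agmon} S.~Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.

\bibitem{Aronsson} G.~Aronsson. Representation of a $p$-harmonic function near a critical point in the plane. \emph{Manuscripta Math.}, 66:73--95, 1989.

\bibitem{AL} \'A.~Arroyo and J.~G. Llorente. On the asymptotic mean value property for planar $p$-harmonic functions. \emph{Proc. Amer. Math. Soc.}, 144:3859--3868, 2016.

\bibitem{ACPRS} T.~S. Au~Yeung, K.~C. Cheung, H.~Potgieter, S.~J. Ruuth, and S.~See. Deep-learning solvers and surrogates for infinity and $p$-Laplace problems. arXiv:2609.30809, 2026.

\bibitem{BL} J.~W. Barrett and W.~B. Liu. Finite element approximation of the $p$-Laplacian. \emph{Math. Comp.}, 61:523--537, 1993.

\bibitem{Bj} B.~O. Bj\"ornest{\aa}l. Local Lipschitz continuity of the metric projection operator. \emph{Banach Center Publ.}, 4:43--53, 1979.

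\bibitem{BI} B.~Bojarski and T.~Iwaniec. $p$-harmonic equation and quasiregular mappings. \emph{Banach Center Publ.}, 19:25--38, 1987.

\bibitem{CKK} K.~Choi, S.~Ko, and D.~Kwon. Robust training and rigorous error analysis of physics-informed neural networks for the $p$-Laplace equation. arXiv:2608.24205, 2026.

\bibitem{Chow} S.-S. Chow. Finite element error estimates for non-linear elliptic equations of monotone type. \emph{Numer. Math.}, 54:373--393, 1989.

\bibitem{CDG} P.~Cort\'es Castillo, W.~Dahmen, and J.~Gopalakrishnan. Variationally correct loss functions for nonlinear parametric problems and their neural approximations. arXiv:2610.19296, 2026.

\bibitem{Hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.

\bibitem{HLWXZ} T.~Hu, G.~Li, F.~Wang, Y.~Xu, and Z.~Zhou. Dual variational neural network for the $p$-Laplace problem. arXiv:2605.28291, 2026.

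\bibitem{IM} T.~Iwaniec and J.~J. Manfredi. Regularity of $p$-harmonic functions on the plane. \emph{Rev. Mat. Iberoamericana}, 5:1--19, 1989.

\bibitem{Lewis} J.~L. Lewis. Note on a theorem of Wolff. In \emph{Holomorphic Functions and Moduli I}, pages 93--100. Springer, 1988.

\bibitem{MPRR} I.~Muga, J.~Perera, S.~Rojas, and R.~Ruiz-Baier. A residual minimization approach for nonlinear partial differential equations set in Banach spaces. arXiv:2604.00341, 2026.

\bibitem{Necas} J.~Ne\v{c}as. Sur une m\'ethode pour r\'esoudre les \'equations aux d\'eriv\'ees partielles du type elliptique, voisine de la variationnelle. \emph{Ann. Scuola Norm. Sup. Pisa}, 16:305--326, 1962.

\bibitem{RPK} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.

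\bibitem{SZ} M.~Salo and X.~Zhong. An inverse problem for the $p$-Laplacian: boundary determination. \emph{SIAM J. Math. Anal.}, 44:2474--2495, 2012.

\bibitem{Sarsa} S.~Sarsa. Note on an elementary inequality and its application to the regularity of $p$-harmonic functions. \emph{Ann. Fenn. Math.}, 47:139--153, 2022. Numbering as in arXiv:2009.10102.

\bibitem{Wolff} T.~H. Wolff. Gap series constructions for the $p$-Laplacian. \emph{J. Anal. Math.}, 102:371--394, 2007.

\bibitem{ZMM} M.~Zeinhofer, R.~Masri, and K.-A. Mardal. A unified framework for the error analysis of physics-informed neural networks. \emph{IMA J. Numer. Anal.}, 45, 2025.

\end{thebibliography}

\end{document}
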